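# Yao-Graphs Can Be Expanders: Separators in Data-Distributed Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao-graph joins each of $n$ points in the plane to its nearest neighbor in each of $k$ cones. We ask how many points must be shared when this graph is stored on machines holding $m\le n/2$ points each. Let $k\ge3$ be fixed and let the spread be at most $\Phi$, where $\Phi$ exceeds a suitable multiple of $\sqrt n$. We show that the worst-case answer is $\Theta(\min\{n,\Phi\sqrt{n/m}\})$. For $m=n^{\Omega(1)}$, a constant-round massively parallel algorithm attains this bound in expectation. In particular, Yao-graphs can have linear treewidth, unlike greedy spanners. The same results hold for Theta-graphs. With two cones, balanced separators can still require linear size, and the least spread at which this happens is doubly exponential in $n$.

## 1. Introduction

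A geometric spanner is a sparse graph on a point set whose shortest paths approximate the Euclidean distances. One of the oldest is Yao-graph [2]: divide the plane around each point into $k$ equal cones, and join the point to its nearest neighbor in each cone. The graph has at most $kn$ edges, and its stretch factor tends to $1$ as $k$ grows [3].

In the massively parallel computation model (MPC), the input is stored on $O(n/m)$ machines with memory $O(m)$ each, where $m=\Theta(n^\eta)$ for a constant $\eta\in(0,1)$. Sorting, broadcasting and prefix sums take $O(1/\eta)$ rounds [4].

Aghamolaei and Ghodsi [1] propose to build an $\ell_1$ version of Yao-graph in this model from local pieces. The pieces lie in cells of sublinear size and are connected with the help of a range tree of sublinear size. This raises a question about the graph itself. *Can Yao-graph always be split into machine-sized pieces that interact only through a sublinear number of points?*

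Formally, let $\sigma_m(G)$ be the least number of vertices whose deletion leaves components with at most $m$ vertices. We call the deleted vertices *portals*. Once the components are packed into machines, every edge between two machines ends at a portal. Counting edges between machines would make the question trivial: a point surrounded by a circle of points already forces a linear number of them. A graph of treewidth $t$ has $\sigma_{n/2}\le t+1$. The *spread* of a point set is the ratio of its largest to its smallest pairwise distance.

We prove the following, for $n$ larger than an absolute constant.

- For fixed $k\ge3$, $m\le n/2$ and $\Phi\ge K\sqrt n$, where $K$ depends only on $k$, the largest value of $\sigma_m$ over Yao-graphs of spread at most $\Phi$ is $\Theta(\min\{n,\Phi\sqrt{n/m}\})$ (Theorems 1 and 3). So the answer is no: a constant fraction of the points may have to be portals, already at spread $O(\sqrt{nm})$.
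- For $3\le k\le n$, Yao-graph can have a spanning subgraph of maximum degree $O(k)$ and edge expansion $\Omega(k)$. On these inputs, $\Omega(kn)$ edges run between machines even after a small constant fraction of the points is deleted (Theorem 2).
- For $k=2$, the least spread that permits $\sigma_{n/2}=\Omega(n)$ is $2^{2^{\Theta(n)}}$ (Theorems 4 and 5).

The first two results also hold for Theta-graph. Every planar set has spread $\Omega(\sqrt n)$, so the condition on $\Phi$ loses only a constant factor. The lower bounds concern how the graph can be stored, and say nothing about the number of rounds needed to construct it. We do not determine how the bound in the first result depends on $k$. Table 1 compares the results with those for other spanners.

| Graph | Portals $\sigma_m$ | References |
|---|---|---|
| Greedy spanner, fixed stretch | $O(n/\sqrt m)$ | from [5, 6] |
| Modified and pruned Theta-graph, fixed stretch | $O(n/\sqrt m)$ | from [7] |
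| Yao-graph and Theta-graph, fixed $k\ge3$ | $\Theta(\min\{n,\Phi\sqrt{n/m}\})$ | Theorems 1, 3 |
| Yao-graph, $k=2$ | $O(n\sqrt{(\log\log\Phi)/m})$ | Theorem 5 |
| Yao-graph, $k=2$ | $\Omega(n)$ for some $\Phi=2^{2^{O(n)}}$ | Theorem 4 |

*Table 1: Worst-case number of portals, for $m\le n/2$ and $\Phi\ge K\sqrt n$.*

## 2. Preliminaries

### 2.1. Yao-Graph and Theta-Graph

Let $\theta=2\pi/k$, and fix a partition of the directions into $k$ half-open cones of angle $\theta$. In Yao-graph, each point $p$ *selects* a nearest point in each nonempty cone with apex $p$. In Theta-graph, defined for $k\ge3$, it selects a point whose projection on the bisector of the cone is nearest to $p$ [3]. The selected pairs form the undirected edges, and ties are broken arbitrarily. When the cones are the four quadrants, Theta-graph is the $\ell_1$ Yao-graph of [1].

For $k\ge3$, a vector in a cone projects on the bisector to at least half its length. Rotating the cones is equivalent to rotating the points, so we orient the cones as is convenient. We write $[N]=\{1,\dots,N\}$. Hidden constants are absolute unless they carry the subscript $k$.

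### 2.2. Separators of Geometric Spanners

Abam and Har-Peled [8] constructed spanners with sublinear balanced separators. Eppstein and Khodabandeh [5] proved that every $\nu$-vertex subgraph of a greedy spanner in the plane has a balanced separator of size $O(\sqrt\nu)$. Le and Than [6] extended this to higher dimensions. Luu and Tóth [7] observe that an edge of Theta-graph can have arbitrarily many crossings. By replacing and pruning edges, they obtain a spanner with boundedly many crossings per edge. Recursive separation gives the first two rows of Table 1.

Having many crossings does not rule out small separators, and we know of no earlier separator bounds for unmodified Yao-graphs or Theta-graphs. With few cones, these graphs are built from a few planar pieces. The edges selected in one of four Yao cones form a plane forest [9], and Theta-graph with six cones is the union of two plane graphs [10].

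### 2.3. Monotone Expanders

A graph has *expansion* $h$ if, for every set $S$ of at most half of its vertices, at least $h|S|$ edges leave $S$. Our lower bounds rest on the following theorem of Bourgain and Yehudayoff; see also [12].

**Lemma 1 ([11]).** *There are absolute constants $d$ and $\gamma>0$ such that for every $N\ge1$ there are strictly increasing partial maps $\psi_1,\dots,\psi_d$ from $[N]$ to $[N]$ with*
$$\Big|\bigcup_j\psi_j(A)\Big|\ge(1+\gamma)|A|\qquad\text{for all }A\subseteq[N]\text{ with }|A|\le N/2 .$$

For bounded $N$, the identity and the shifts $a\mapsto a\pm1$ suffice. Increasing $d$ by one, we assume that $\psi_1$ is the identity. Let $H_N$ be the graph on $[N]$ with edges $\{a,\psi_j(a)\}$, loops omitted. It has maximum degree at most $2d$ and expansion $\gamma$.

Two of our constructions make several copies of $[N]$ and use one map at a time. This is the unraveling idea of Kannan [13], which Dujmović, Sidiropoulos and Wood [14] applied to monotone expanders to obtain book and queue layouts. Our task is to make the nearest neighbor rule produce the required edges.

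## 3. Separating Yao-Graph in MPC

We first reduce the lower bounds to drawing $H_N$, and then draw it with three or more cones. A matching partition algorithm follows. The case of two cones comes last.

### 3.1. From Expansion to Portals

A graph $F$ is an *$L$-model* of $H_N$ if its vertices are partitioned into nonempty connected sets $V_1,\dots,V_N$ of size at most $L$, with an edge between $V_a$ and $V_b$ whenever $ab$ is an edge of $H_N$.

**Lemma 2.** *Every $L$-model of $H_N$ has expansion $\Omega(1/L)$.*

*Proof.* Let $S$ contain at most half of the vertices, and suppose that $\ell$ edges leave it. Split $[N]$ into $I$, $O$ and $X$ according to whether $V_a$ is inside $S$, outside $S$, or neither. The sets $V_a$ are connected, so $|X|\le\ell$.

Let $A$ be the smaller of $I$ and $O$. At most $\ell$ edges of $H_N$ join $I$ to $O$, and at most $2d\ell$ meet $X$. Hence $\gamma|A|\le(2d+1)\ell$. The sets indexed by $A\cup X$ cover $S$ or its complement, so $|S|\le L(|A|+|X|)=O(L\ell)$. ∎

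**Lemma 3.** *Let $F$ have $M$ vertices, maximum degree at most $\Delta$ and expansion $h$. Then $\sigma_m(F)\ge hM/(2\Delta)$ for $1\le m\le M/2$.*

*Proof.* Let $Z$ be a set of portals. Every edge leaving a component of $F-Z$ ends in $Z$. Summing over the components gives $h(M-|Z|)\le\Delta|Z|$. The claim follows since $h\le\Delta$. ∎

### 3.2. An Expander with Three or More Cones

Let $k\ge3$. Put $\beta=\theta/2$ for even $k$ and $\beta=\theta/4$ for odd $k$. Then
$$\beta\le\pi/4,\qquad \theta-\beta\le\pi/2,\qquad \theta+\beta<\pi ,$$
and $\pi+2\beta$ is a multiple of $\theta$. We can therefore orient the cones so that both vectors $e^\pm=(\pm\cos\beta,-\sin\beta)$ lie on cone boundaries. The boundaries are then symmetric about the vertical axis.

Let $\tau=\tan\beta\le1$. We use the oblique coordinates $u=x-y/\tau$ and $v=x+y/\tau$, and write
$$\langle u,v\rangle=\Big(\frac{u+v}2,\ \frac{\tau(v-u)}2\Big).$$
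Moving along $e^+$ increases $u$ and fixes $v$. Moving along $e^-$ decreases $v$ and fixes $u$.

---

**Algorithm 1: A Point Set for a Monotone Expander**

**Input:** Integers $k\ge3$, $N\ge1$ and $M\ge13dN$.
**Output:** A set $Q$ of $M$ points and a graph $F$ on $Q$.

1. Let $D=K_0(N+M/N)$, where $K_0$ is large in terms of $k$, and let $c_t(a)=tD+(-1)^ta$. Let $\phi_t=\psi_j$ if $t=4j-2$, and let $\phi_t$ be the identity on $[N]$ otherwise.
2. For $1\le t\le4d$, *block* $t$ consists of the points $b_t(a)=\langle c_t(\phi_t(a)),c_t(a)\rangle$, for $a$ in the domain of $\phi_t$.
3. For $0\le t<4d$ and $a\in[N]$, let $z_t(a)=\langle c_t(a),c_{t+1}(a)\rangle$. Choose $\delta_t(a)\in[\tau/20,\tau/10]$ strictly decreasing in the height of $z_t(a)$. *Roof* $t$ consists of the points $z_t^\pm(a)=z_t(a)+\delta_t(a)e^\pm$.
4. For $1\le j\le d$, *sink* $j$ consists of the points $s_j(a)=\langle c_{4j}(a),c_{4j-3}(a)\rangle$, for $a\in[N]$.
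5. At most $13dN$ points have been placed. Divide the remaining points as evenly as possible into $N$ *tails*, which belong to roof $0$. Tail $a$ extends horizontally to the left of $z_0^-(a)$, with spacing $\tau/10$.
6. Give $F$ the following edges, whenever both endpoints exist:
   - (E1) $z_{t-1}^+(a)\,b_t(a)$ and $z_t^-(\phi_t(a))\,b_t(a)$;
   - (E2) $b_{4j-3}(a)\,s_j(a)$ and $b_{4j}(a)\,s_j(a)$;
   - (E3) $z_t^-(a)\,z_t^+(a)$, and the path from $z_0^-(a)$ along tail $a$.
7. Move all roofs and sinks down by the same sufficiently small distance.

---

The blocks lie along the $x$-axis. A roof joins two consecutive blocks from above, and block $4j-2$ applies $\psi_j$. Sink $j$ bypasses that block from below and carries the identity. For fixed $t$, the auxiliary points $z_t(a)$ lie on a vertical line with spacing $\tau$. The same is true of the points of each sink.

**Lemma 4.** *The set $Q$ has spread $O_k(N+M/N)$. The graph $F$ has maximum degree at most $3$ and expansion $\Omega(N/M)$. It is a subgraph of both the Yao-graph and the Theta-graph of $Q$.*

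*Proof.* **Expansion.** The degree bound is immediate. Let $V_a$ consist of tail $a$ and all points with argument $a$. Then $|V_a|\le13d+\lceil M/N\rceil\le3M/N$.

Edges (E1) and (E3) join the roof and block points of $V_a$ from left to right, except for possible breaks between roofs $4j-3$ and $4j-2$. The point $s_j(a)$ bridges each break, so $V_a$ is connected. The point $b_{4j-2}(a)$ is adjacent to $z^-_{4j-2}(\psi_j(a))$. Thus $F$ is a $(3M/N)$-model of $H_N$, and Lemma 2 applies.

**Sites.** Call the blocks, roofs and sinks *clusters*. After scaling by $1/D$, each cluster lies within distance $O(1/K_0)$ of its *site*:
$$\text{block }t:\ (t,0),\qquad\text{roof }t:\ \big(t+\tfrac12,\tfrac\tau2\big),\qquad\text{sink }j:\ \big(4j-\tfrac32,-\tfrac{3\tau}2\big).$$
For large $K_0$, different clusters of $Q$ are at distance at least $1$. Within a cluster, all distances are at least $\tau/15$. The diameter is $O(D)$, which gives the bound on the spread.

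**Edges (E3).** Each pair $z_t^\pm(a)$, together with its tail if it has one, forms a horizontal row with gaps at most $\tau/5$. Every point outside the row is at distance at least $\tau$ from it. Projection on a bisector loses at most a factor of two, so consecutive points of the row select each other in both graphs.

**Sectors for (E1) and (E2).** Consider the points before Step 7. Write an edge of type (E1) or (E2) as $pq$, with $p$ the higher endpoint. Comparing oblique coordinates shows that $q-p$ is a positive multiple of $e^+$ or $e^-$. We treat $e^+$; the argument for $e^-$ is its mirror image.

Assign to the edge the closed cone $C$ with directions
$$[-\beta,\ \theta-\beta]\ \text{ for (E1)},\qquad[-\beta-\theta,\ -\beta]\ \text{ for (E2)}.$$
We claim that the closed sector $\{r\in p+C:|pr|\le|pq|\}$ contains no third point of $Q$.

First replace $p$ and $q$ by their sites.

- For (E1), the sector has radius $1/(2\cos\beta)<1$ and does not extend to the left of its apex. The only third site in its range of abscissas can be a sink directly below the apex, and that direction is not in $C$.
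- For (E2), the sector lies strictly below the $x$-axis, apart from its apex. Only sinks lie there, and they all have the same height. The sink of $q$ has horizontal offset $3/2$, and the others have offset at least $5/2$.

So these finitely many closed sectors have positive distance from all third sites. If $K_0$ is large in terms of $k$, the actual sector therefore meets only the clusters of $p$ and $q$.

For (E1), every point of $p+C$ has $x\ge x(p)$ and $v\ge v(p)$. In the roof of $p$, the points $z^-$, the tails and the higher points $z^+$ have smaller $x$; for the last group this follows from the choice of $\delta$. The lower points $z^+$ have smaller $v$. Since $\phi_t$ is strictly increasing, any other point $r$ of the block of $q$ has both oblique coordinates smaller than those of $q$, or both larger. In the first case $r\notin p+C$. In the second, $r-q$ has direction in $(-\beta,\beta)$. It makes an acute angle with $e^+$, so $|pr|>|pq|$.

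For (E2), every point of $p+C$ other than $p$ has $y<0$ and $v\le v(p)$. The block of $p$ lies on the $x$-axis. In the sink of $q$, the points above $q$ have larger $v$, and those below $q$ are farther from $p$. This proves the claim.

**Perturbation.** Step 7 moves $q$ into the interior of $p+C$ in both cases. All third points had positive distance from the closed sector, so $p$ selects $q$ in Yao-graph. For Theta-graph, the region that must be empty is the isosceles triangle cut from $p+C$ by the line through $q$ perpendicular to the bisector. Before Step 7, $q$ is a corner of this triangle, so the triangle lies inside the sector. Hence it too contains no third point after a sufficiently small move. ∎

**Theorem 1.** *For every $k\ge3$ there is a constant $K$ with the following property. If $n\ge13d$, $1\le m\le n/2$ and $\Phi\ge K\sqrt n$, then there is a set of $n$ points of spread at most $\Phi$ whose Yao-graph and Theta-graph both satisfy*
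$$\sigma_m=\Omega_k\big(\min\{n,\ \Phi\sqrt{n/m}\}\big).$$
*In particular, both graphs can have treewidth $\Omega_k(n)$ at spread $O_k(n)$.*

*Proof.* Let $M=\max\{\lceil2m\rceil,13d\}\le n$ and $g=\lfloor n/M\rfloor$. Write $n=M_1+\dots+M_g$ with $M\le M_i<2M$. Put
$$s=\frac\Phi K\sqrt{M/n}\ \ge\ \sqrt M,\qquad N=\min\big\{\lfloor M/(13d)\rfloor,\ \lceil s\rceil\big\}.$$
Then $N\le2s$ and $M_i/N\le\max\{52d,2s\}$.

Apply Lemma 4 to each pair $(N,M_i)$, and scale each set to minimum distance $1$. The diameters are at most $K's$, where $K'$ depends only on $k$. Place the sets in a square array with gaps $3K's$. The union has spread $O(K's\sqrt g)=O(K'\Phi/K)$, which is at most $\Phi$ for large $K$.

The gaps exceed twice the diameters, so every selection made inside one of the sets remains valid. Both graphs thus contain $g$ disjoint expanders, and by Lemma 3 each needs $\Omega(N)$ portals. Since $M=O(m)$, we have $gN=\Omega_k(\min\{n,\Phi\sqrt{n/m}\})$. For the last statement take $m=n/2$ and $\Phi=Kn$. ∎

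### 3.3. An Expander with Many Cones

The expander of Lemma 4 uses only $O(n)$ of up to $kn$ edges. When $k$ is large, a different construction uses a constant fraction of them.

**Theorem 2.** *For $k\ge3$ and $n\ge\max\{k,13d\}$, there is a set of $n$ points whose Yao-graph and Theta-graph share a spanning subgraph of maximum degree $O(k)$ and expansion $\Omega(k)$. Consequently, there is an absolute constant $c>0$ such that, after at most $cn$ of these points are deleted, every partition of the rest into parts of size at most $n/2$ has at least $ckn$ edges between parts.*

*Proof.* If $k<48d$, use Lemma 4 with $M=n$ and $N=\lfloor n/(13d)\rfloor$. Otherwise let
$$w=\lfloor k/(48d)\rfloor,\qquad N=\lfloor n/((d+2)w)\rfloor\ge1 .$$

**Points.** Orient the cones as in Section 3.2. At least $2dw$ boundary directions lie in $[\pi/4,\pi/3]$. Take $dw$ of them, pairwise at least $2\theta$ apart, and assign $w$ to each map $\psi_j$. Let $D$ be sufficiently large. For each direction $\alpha$ assigned to $\psi_j$ and each $a$ in the domain of $\psi_j$, place the point
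$$q_\alpha(a)=\Big(\frac{\psi_j(a)-a}{2\tan\alpha},\ D\tan\alpha+\frac{a+\psi_j(a)}2\Big).$$
It lies on the ray from $(-D,a)$ in direction $\alpha$, and on the ray from $(D,\psi_j(a))$ in direction $\pi-\alpha$. Let $B_{j,a}$ be the class of the $w$ points with given $j$ and $a$.

Divide the remaining points as evenly as possible into $2N$ classes $L_a$ and $R_a$. Place them on the open segments $\{-D\}\times(a-1,a)$ and $\{D\}\times(a-1,a)$, respectively. Every class has between $w$ and $(d+2)w$ points.

**Edges.** Let $p\in L_a$, suppose that $q_\alpha(a)$ exists, and consider the cone at $p$ with directions $[\alpha,\alpha+\theta]\subset[\pi/4,\pi/2)$. For large $D$, the other points in it are exactly the points $q_\alpha(a')$ with $a'\ge a$, and they lie in its interior. For $a'>a$, the vector $q_\alpha(a')-q_\alpha(a)$ has direction in $(\alpha,\pi-\alpha)$. It makes an acute angle with every direction of the cone. So $p$ selects $q_\alpha(a)$ in both graphs.

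Symmetrically, every point of $R_{\psi_j(a)}$ selects $q_\alpha(a)$. Thus $B_{j,a}$ is completely joined to $L_a$ and to $R_{\psi_j(a)}$. These edges form a graph $F$ of maximum degree $O(k)$.

**Expansion.** Let $F_0$ be the graph of adjacencies between classes, and let $\nu\ge3$ be its number of vertices. As $\psi_1$ is the identity, the classes $L_a$, $R_a$ and $B_{j,a}$ with a given $a$ form a connected set. Hence $F_0$ is a $(d+2)$-model of $H_N$ and has expansion $h_0=\Omega(1)$.

Let $|S|\le n/2$, let $f_U$ be the fraction of class $U$ that lies in $S$, and let $f=\sum_Uf_U$. Both $f$ and $\nu-f$ are at least $|S|/((d+2)w)$. Form a random set $T$ of classes by including each $U$ independently with probability $f_U$. The number of edges of $F$ leaving $S$ is at least $w^2$ times the expected number of edges of $F_0$ leaving $T$. This expectation is at least
$$\frac{h_0}\nu\,\mathbb E\big[|T|(\nu-|T|)\big]=\frac{h_0}\nu\sum_{U\ne V}f_U(1-f_V)\ge\frac{h_0}\nu\Big(\frac\nu2-1\Big)\min\{f,\nu-f\}.$$
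So $\Omega(w|S|)=\Omega(k|S|)$ edges leave $S$.

For the consequence, let $Z$ be the deleted set. Summing the expansion bound over the parts counts $\Omega(k(n-|Z|))$ edges, each at most twice. Only $O(k|Z|)$ of them end in $Z$. ∎

### 3.4. An MPC Algorithm for Partitioning Yao-Graph

We now match Theorem 1. Let $k\ge3$, and scale the point set $P$ to have minimum distance $1$ and diameter at most $\Phi$. The main step is a bound on the total length of the edges selected from a disk.

**Lemma 5.** *Let $B$ be a disk of radius $R\ge1$. In Yao-graph and in Theta-graph,*
$$\sum_{p\in P\cap B}\ \sum_{q\text{ selected by }p}\min\{|pq|,R\}=O(k^2R^2).$$

*Proof.* Fix a cone with unit bisector $e$, and let $\omega=\frac14\sin(\theta/2)\ge1/(2k)$. If $p\in B$ selects $q$ in this cone, put $\ell_p=\min\{|pq|,R\}$ and
$$T_p=\{p+se+te^\perp:\ 0\le s\le\ell_p/4,\ |t|\le\omega\}.$$

Suppose that $T_p$ meets $T_{p'}$ for some $p'\ne p$. Name the points so that $p'-p=se+te^\perp$ with $s\ge0$. Then $s\le\ell_p/4$ and $|t|\le2\omega<|pp'|\sin(\theta/2)$. So $p'$ is interior to the cone at $p$, and $|pp'|\le2s\le|pq|/2$. Also, its projection $s\le|pq|/4$ is smaller than that of $q$. This contradicts the selection of $q$ in either graph.

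The rectangles $T_p$ are therefore disjoint. They have areas $\ell_p\omega/2$ and lie in a disk of radius $2R$, so $\sum_p\ell_p=O(kR^2)$. Summing over the cones proves the lemma. ∎

The algorithm uses a randomly shifted quadtree [15], a tool applied in MPC by Andoni et al. [16]. It does not need to know $k$ or the edges of the graph. We assume that a machine can compare two points in the depth-first order of the quadtree.

---

**Algorithm 2: Partitioning Yao-Graph in MPC**

**Input:** A set $P$ of $n$ points and an integer $1\le m\le n/2$.
**Output:** An assignment of $P$ to $O(n/m)$ machines, with at most $m$ points on each.

1. Find a smallest axis-parallel square containing $P$. Let $o$ be its lower left corner and $W$ its side length.
2. Choose $\rho$ uniformly in $[0,W)^2$, and take the quadtree with root $o-\rho+[0,2W)^2$.
3. Sort $P$ in the depth-first order of the quadtree.
4. Let $\mu=\lceil m/2\rceil$. For each $p\in P$, find its *leaf*, the largest cell that contains $p$ and has at most $\mu$ points.
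5. Send each leaf to machine $\lceil i/\mu\rceil$, where $i$ is the rank of its first point.

---

**Theorem 3.** *For every $k\ge3$ and every set of spread at most $\Phi$, the expected number of edges of Yao-graph or Theta-graph that Algorithm 2 places between different machines is $O(k^2\Phi\sqrt{n/m})$. Hence both graphs have*
$$\sigma_m=O\big(\min\{n,\ k^2\Phi\sqrt{n/m}\}\big).$$
*For $m=\Theta(n^\eta)$, the algorithm takes $O(1/\eta)$ rounds and $O(n)$ total memory.*

*Proof.* The points of a cell are consecutive in the sorted order, so each machine receives at most $2\mu-1\le m$ points. For the same reason, the leaf of $p$ is determined by the $\mu$ points before $p$ and the $\mu$ points after it. Step 4 therefore needs only one exchange between neighboring machines. The other steps are aggregation, broadcasting, sorting and one round of routing.

Let $r(p)\in[1,\Phi]$ be the radius of the smallest closed disk centered at $p$ with more than $\mu$ points. The parent of the leaf of $p$ has more than $\mu$ points, so the leaf has side length at least $r(p)/(2\sqrt2)$. Let $s(p)$ be the smallest number of the form $W/2^j$, $j\ge0$, that is at least $r(p)/3$. It does not depend on $\rho$, and it is at most the side length of the leaf.

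If $p$ and $q$ go to different machines, the uniformly shifted grid with side length $s(p)$ separates them. This has probability at most
$$\min\Big\{1,\frac{\sqrt2\,|pq|}{s(p)}\Big\}\le\frac{5\min\{|pq|,r(p)\}}{r(p)} .$$

For $1\le2^i\le\Phi$, let $P_i=\{p:2^i\le r(p)<2^{i+1}\}$. Choose a maximal subset of $P_i$ with pairwise distances greater than $2^{i+2}$. The disks of radius $2^{i+1}$ around its points are disjoint, and each has more than $\mu$ points. Counting points and comparing areas, the subset has size $O(\min\{n/m,\Phi^2/4^i\})$.

The disks of radius $2^{i+2}$ around these points cover $P_i$. By Lemma 5, the points of $P_i$ in one such disk contribute $O(k^22^i)$ to the expectation. The total is
$$O(k^2)\sum_i\min\Big\{\frac{2^in}m,\ \frac{\Phi^2}{2^i}\Big\}=O\big(k^2\Phi\sqrt{n/m}\big).$$
Taking one endpoint of each edge between machines gives a set of portals. ∎

### 3.5. Yao-Graph with Two Cones

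For $k=2$, write $p\prec q$ if the direction of $q-p$ lies in $[0,\pi)$. This is a linear order, and the vectors $\succ0$ are closed under positive combinations. Each point selects a nearest later point, its *up edge*, and a nearest earlier point, its *down edge*.

#### 3.5.1. An Expander of Doubly Exponential Spread

The construction stores a monotone map as a family of nested edges, as in the book layouts of [12, 14].

**Theorem 4.** *For $n\ge4d+4$, there is a set of $n$ points of spread $2^{2^{O(n)}}$ whose Yao-graph with two cones has a spanning subgraph of maximum degree at most $3$ and expansion $\Omega(1)$. Hence $\sigma_m=\Omega(n)$ for $1\le m\le n/2$.*

*Proof.* Let $N=\lfloor n/(4d+4)\rfloor$, $T=(2d+2)N$ and $T'=n-T$, so that $T\le T'<T+4d+4$. Take numbers
$$x_1<y_1<x_2<y_2<\dots<x_{T'}<y_{T'}=1/10,$$
each the cube of the next. The points are $q_t=((-1)^tx_t,-y_t)$ for $t\le T'$ and, provisionally, $p_t=((-1)^tx_t,0)$ for $t\le T$. They have three properties.

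(a) *For $t<T'$, the down edge of $q_t$ goes to $q_{t+1}$.* Indeed, $|q_tq_{t+1}|<2y_{t+1}$, and all lower points are farther than this.

(b) *For $t\le T$, the up edge of $q_t$ goes to $p_t$.* This point is at distance $y_t$, and every other $p_s$ is farther. For $s<t$ we have $y_s\le x_t^3$, so
$$|q_tq_s|^2\ge x_t^2/4+y_t^2-2y_sy_t>y_t^2 .$$

(c) *The points nearest to $p_t$ are $p_{t-2},p_{t-4},\dots$, in this order.* Their distances increase and are less than $x_t$. Every other $p_s$, and every $q_s$ with $s\ge t$, is at distance greater than $x_t$. For $s<t$ we have $x_s=y_s^3$, so
$$|p_tq_s|^2\ge x_t^2-2x_tx_s+y_s^2>x_t^2 .$$

All the comparisons are strict, so (a)–(c) persist when the points $p_t$ receive sufficiently small heights. We choose these next.

List the pairs $(j,a)$, for $0\le j\le d$ and $a\in[N]$, by increasing *level* $j$. Within a level, let $a$ increase if $j$ is even and decrease if $j$ is odd. Give the $i$-th pair the path $p_{2i-1}\,q_{2i-1}\,q_{2i}\,p_{2i}$. Its endpoints are the *left* and *right* points of the pair.

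Fix a side, and name its points by their pairs. Let $\phi_j$ be the identity on the left side and $\psi_j$ on the right side. We choose heights level by level, strictly increasing in $a$ within each level. Place $(j,\phi_j(a))$ just above $(j-1,a)$ if $j$ is odd, and just below it if $j$ is even, closer in height to it than to any other point of level $j-1$. As $\phi_j$ is increasing, the other heights of level $j$ can be filled in. Finally, scale all these heights down.

For odd $j$, the points listed between $(j-1,a)$ and $(j,\phi_j(a))$ are the points $(j-1,a')$ with $a'>a$ and $(j,b)$ with $b>\phi_j(a)$. All are higher than $(j,\phi_j(a))$. By (c), the down edge of $(j,\phi_j(a))$ goes to $(j-1,a)$. For even $j$, the points in between are all lower, and the same holds for the up edge.

Let $F$ consist of these edges, the paths of the pairs, and the path $q_T\cdots q_{T'}$. Its maximum degree is at most $3$. Let $V_a$ be the union of the paths of the pairs $(j,a)$, and add $q_{T+1},\dots,q_{T'}$ to the set containing $q_T$. The left edges make each $V_a$ connected, and the right edges realize the edges of $H_N$. So $F$ is an $(8d+8)$-model of $H_N$, and Lemmas 2 and 3 apply. The spread is $O(1/x_1)=2^{2^{O(n)}}$. ∎

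#### 3.5.2. Small Separators at Smaller Spread

Let $\lambda=\log_2\log_2(4\Phi)$. As in [5, 17], we obtain separators by bounding the crossings in every subgraph.

**Lemma 6.** *In a Yao-graph with two cones and spread at most $\Phi$, every subgraph with $\nu$ vertices has $O(\lambda\nu)$ crossing pairs of edges.*

*Proof.* No edge passes through a third point, since that point would be a better selection. If $pp'$ and $qq'$ cross, the triangle inequality gives
$$|pp'|+|qq'|>|pq'|+|qp'|.\tag{1}$$
If both are up edges, selected by $p$ and $q$, then comparison with the crossing point gives $p\prec q'$ and $q\prec p'$. So $|pq'|\ge|pp'|$ and $|qp'|\ge|qq'|$, contradicting (1). The same argument excludes two down edges.

So let $pp'$ be the up edge of $p$ and $qq'$ the down edge of $q$. Then $p\prec q$, and $|pq|\ge\max\{|pp'|,|qq'|\}$.

**Charging.** We claim that $p'\prec q$ or $p\prec q'$. Let $f=q-p\succ0$. Both $p'$ and $q'$ lie on the same side of the line $pq$; let $g$ be the normal pointing to that side. The bounds on $|pp'|$ and $|qq'|$ show that $p'-q$ is a positive combination of $-f$ and $g$, and that $q'-p$ is a positive combination of $f$ and $g$. If $q\prec p'$, the first fact gives $g\succ0$, and the second then gives $p\prec q'$.

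Charge the crossing to $pp'$ if $p'\prec q$, and to $qq'$ otherwise. A half-turn exchanges the two alternatives of the claim, and a subgraph has at most $2\nu$ edges. It therefore suffices to show that an up edge $pp'$ is charged $O(\lambda)$ times.

**One charge.** Use rescaled orthonormal coordinates in which $p=(0,0)$, $p'=(1,0)$, and the second axis is $\succ0$. Write $q=(1-\xi,z)$.

Both $p$ and $p'$ precede $q$, so they are at distance at least $|qq'|$ from $q$, while the crossing point is closer. Hence $0<\xi<1$. Then $p'\prec q$ gives $z>0$. Since $q'$ is on the other side of the line $pp'$, we have $|qq'|>z$. The inequality $|pq|\ge1$ reads $z^2\ge\xi(2-\xi)$, so
$$\xi\le\min\{1,z^2\}\le z,\qquad2\xi(1-\xi)\le z^2.\tag{2}$$
In particular $2z\ge|qp'|\ge1/\Phi$.

The original height of a point $(x,z)$ above $p$ is $ax+bz$, where $a,b\ge0$ are not both zero. Write $q'=(x',-z')$ with $z'>0$. From $|qq'|\le|qp|$ we get $(1-\xi)x'>zz'$, and so $x'>0$. From (1) and $|qp'|\ge|qq'|$ we get $|pq'|<|pp'|$. Thus $q'\prec p$, which gives $ax'\le bz'$.

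Together these imply $az\le b(1-\xi)$. Hence $b>0$, and $a\xi\le bz/2$ by (2). The original height of $q$ above $p'$ is therefore
$$bz-a\xi\in[bz/2,\ bz].\tag{3}$$

**Several charges.** Each point has at most one down edge, so different charges come from different points $q_i=(1-\xi_i,z_i)$. If $q_i\prec q_j$, then $|q_iq_j|\ge|q_jq_j'|>z_j$. By (2), the points with $z_i\in[Z,2Z)$ lie in a box of side length $2Z$, and they are more than $Z$ apart. So there are $O(1)$ of them, and we may keep a constant fraction of all the points so that $z_{i+1}>2z_i$.

Now (3) gives $q_i\prec q_{i+1}$, so $|q_iq_{i+1}|>z_{i+1}$. With (2), this yields
$$z_iz_{i+1}<z_i(2z_{i+1}-z_i)<(\xi_i-\xi_{i+1})^2\le\min\{1,z_{i+1}^4\}.$$
Thus $z_i<\min\{1/z_{i+1},z_{i+1}^3\}\le1$. After the two largest values are dropped, the rest lie in $[1/(2\Phi),1/2)$, and each is less than the cube of the next. There are $O(\lambda)$ of them. ∎

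**Theorem 5.** *Every Yao-graph with two cones on $n$ points of spread at most $\Phi$ has $\sigma_m=O(n\sqrt{\lambda/m})$ for $m\ge1$. In particular, $\sigma_{n/2}=\Omega(n)$ requires $\Phi=2^{2^{\Omega(n)}}$.*

*Proof.* The planar separator theorem [18] states that a vertex-weighted planar graph with $t$ vertices has $O(\sqrt t)$ vertices whose deletion leaves components with at most $2/3$ of the total weight.

Take a subgraph with $\nu$ vertices. Perturb its drawing so that no three edges cross at one point, and replace each crossing by a vertex of weight zero. By Lemma 6, the resulting planar graph has $O(\lambda\nu)$ vertices. Apply the separator theorem, and replace each crossing in the separator by the endpoints of its two edges. This gives $O(\sqrt{\lambda\nu})$ vertices whose deletion leaves components of size at most $2\nu/3$.

Repeat on every component with more than $m$ vertices. When a component of size $\nu$ is split, charge $O(\sqrt{\lambda/\nu})$ to each of its vertices. The charges to one vertex grow geometrically and sum to $O(\sqrt{\lambda/m})$. ∎
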